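# Least Squares Model Averaging from Distributed Regression Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide and conquer theory usually limits the number of machines from above. We show that model averaging can instead benefit from having many machines. Suppose that the data are split at random among $K$ subjects, and that each subject returns only the usual regression summaries of each of $S$ candidate models. For non-nested candidates these summaries do not determine the Mallows criterion. We construct a one-round estimator that nevertheless comes within $O(\log S/K)$ of the minimum of the full-data criterion, for every data set with moderate leverages. This rate is minimax optimal, whereas for $S\ge K$ the optimal rate for weights that sum to one is $\sqrt{\log S/K}$. In a minimax sense, the mean squared error $\rho$ of full-data Mallows averaging can be matched if and only if $K\rho/\log S\to\infty$. For data that are not allocated at random, we give a variant of the estimator and a communication lower bound for all one-round protocols.

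**Keywords:** asymptotic optimality, distributed data, Mallows' criterion, minimax rate, model averaging, summary statistics.

## 1. Introduction

A massive data set is often stored on many machines, each of which sends one short message to a center. The standard method is to average local estimates. It matches the full-data estimator when the number of machines is small enough, typically below the square root of the sample size. See Zhang et al. (2013), Rosenblatt and Nadler (2016), and Dobriban and Sheng (2021).

When the model is uncertain, one must also combine candidate models. Mallows model averaging (MMA) was introduced by Hansen (2007) and extended to non-nested candidates by Wan et al. (2010). Finite-sample results are given by Bellec (2018), Peng et al. (2025) and Peng (2025, 2026). Cui and Yang (2026) study the gain from non-nested candidates. All of these works assume access to the full data.

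Zhang et al. (2023) brought MMA to distributed data. Each machine, called a subject, computes its own weights, and the center averages the results. They prove asymptotic optimality for nested candidates when the optimal weight is an interior point and the local sample size dominates a polynomial in the number of candidates. They also recommend grouped and one-regressor candidates to save computation, and suggest that the weights could be found from a random subsample.

With grouped or one-regressor candidates, the weights are the expensive part. Each candidate can be fitted exactly to the full data by adding small local summaries. The weights depend on products between all pairs of candidates, which these summaries omit. Locally computed weights use such products, but they are tuned to the local sample. We ask whether the full-data weights can be matched without computing any of these products.

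We have three contributions. First, we show that the variation of the summaries across subjects supplies the missing information. With $K$ subjects and $S$ arbitrary candidates, we attain the minimum of the full-data criterion up to $O(\log S/K)$. For large $S$, this is the square of the rate of convex aggregation from $K$ observations (Tsybakov, 2003; Lecué, 2013). No probability model for the data is needed. Second, we prove matching lower bounds, which give a necessary and sufficient condition for asymptotic optimality. This condition bounds $K$ from below. Third, we treat subsamples and arbitrary allocations, and bound from below the message length of every one-round protocol.

Several ingredients are known. Krogh and Vedelsby (1995) decomposed the error of an average into individual errors and a diversity term, and noted that the latter can be estimated without responses. Estimating a variance from random groups goes back to Mahalanobis (1946), and is closely related to feature hashing (Weinberger et al., 2009). Bellec (2018) described the diversity term through a sphere containing the candidates. Ranjan and Gneiting (2010) and Satopää and Ungar (2015) showed that an average of calibrated forecasts is too close to the mean and should be expanded. See also LeJeune et al. (2020). To our knowledge, it is new that such an expansion cancels the first-order cost of estimating the diversity term, and so are the lower bounds.

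Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendices.

## 2. Model Averaging Based on Distributed Summaries

### 2.1 Model averaging for the full data

The data are $(y_i,x_i)$, $i=1,\dots,N$. For $a,b\in\mathbb R^N$, let $\langle a,b\rangle=N^{-1}\sum_i a_ib_i$ and $\|a\|^2=\langle a,a\rangle$. Write $a_c=a-\bar a\mathbf 1$ for the centered vector, and assume $T=\|y_c\|^2>0$.

There are $S\ge2$ candidate models. Each contains an intercept and an arbitrary finite set of regressors. Model $s$ has rank $p_s+1$, and its full-data least squares fit is $\hat\mu_s=\bar y\mathbf 1+f_s$. For a nonnegative vector $w$, put

$$f_w=\sum_s w_sf_s,\qquad \hat\mu(w)=\bar y\mathbf 1+f_w,\qquad \mathcal C(w)=\|y-\hat\mu(w)\|^2+\pi(w).$$

Here $\pi(w)=\sum_sw_s\pi_s$ and $\pi_s=2\hat\sigma^2p_s/N$, so $\mathcal C$ is the Mallows criterion up to a constant. Let $Q=\{w\ge0:\sum_sw_s=1\}$. The full-data MMA estimator is $\hat\mu^F=\hat\mu(w^F)$, where $w^F$ minimizes $\mathcal C$ over $Q$.

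Let $\mathcal C_s=\|y-\hat\mu_s\|^2+\pi_s$ and $D_{st}=\|f_s-f_t\|^2$. For $w\in Q$,

$$\mathcal C(w)=\sum_sw_s\mathcal C_s-V(w),\qquad V(w)=\frac12\sum_{s,t}w_sw_tD_{st}.\tag{1}$$

### 2.2 Model averaging for distributed data

Let $N=Kn$ with $K\ge2$. As in Zhang et al. (2023), the indices are split uniformly at random into subjects $I_1,\dots,I_K$ of size $n$, independently of the data. The **report** of subject $k$ consists of the $S$ matrices

$$\sum_{i\in I_k}(1,x_{i(s)}^T,y_i)^T(1,x_{i(s)}^T,y_i),\qquad s=1,\dots,S,$$

where $x_{i(s)}$ contains the regressors of model $s$.

A **rule** is any possibly randomized map from the $K$ reports to an intercept and coefficients for the candidates' regressors. We write $\check\mu$ for its fitted vector. The aggregated AIC, BIC, $C_p$, smoothed AIC and smoothed BIC estimators in Zhang et al. (2023) are all rules.

By adding the reports, the center obtains $T$ and the exact coefficients and residual sum of squares of every candidate. We take $\hat\sigma^2\ge0$ to be a constant or a function of these totals. Only the distances $D_{st}$ in (1) are then unknown.

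The reports also contain the subject totals of the regressors. The center can therefore compute

$$Z_{ks}=\sum_{i\in I_k}f_{s,i},\qquad \hat D_{st}=\frac1N\sum_{k=1}^K(Z_{ks}-Z_{kt})^2,\qquad \hat V(w)=\frac12\sum_{s,t}w_sw_t\hat D_{st}.\tag{2}$$

We define two estimators.

**(1⁰) Between-subject Mallows averaging.** Use $\hat\mu(\hat w)$, where

$$\hat w\in\arg\min_{w\in Q}\Big\{\sum_sw_s\mathcal C_s-\hat V(w)\Big\}.$$

This is a convex quadratic program.

**(2⁰) Expanded between-subject Mallows averaging.** Use $\hat\mu(\tilde w)$, where

$$\tilde w=(1+\hat t)\hat w,\qquad \hat t=\min\Big\{\frac14,\ \frac{(\hat V(\hat w)-\pi(\hat w)/2)_+}{T}\Big\}.$$

Neither estimator has a tuning parameter, and the local design matrices may be singular.

## 3. Theoretical Results

The letters $c$ and $C$ denote positive constants. They are absolute, except that under Condition 3 they may depend on $A$. We write $|\cdot|$ for the Euclidean norm and $\bar\pi=\max_s\pi_s$. Let $h$ be the largest diagonal entry of the full-data hat matrix of the union of any two candidates.

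### 3.1 Convergence to the full-data criterion

**Condition 1** $K\ge\log^3S$.

**Condition 2** $Kh^2\log^5(KS)\le1$.

**Remark 1** *For candidates of dimension at most $p$, the leverage $h$ is typically of order $p/N$ up to logarithms. Condition 2 then allows every $K\le N$, provided that $p$ is below $\sqrt N$ by a polylogarithmic factor. The candidates may be arbitrarily collinear with each other, and $w^F$ need not be unique or interior.*

**Theorem 1** *Fix any data set. Under Conditions 1 and 2, if $\hat\sigma^2\le2T$, then*

$$\mathbf E\,\mathcal C(\tilde w)-\min_{w\in Q}\mathcal C(w)\le CT\,\frac{\log S}{K},\qquad \mathbf E\,\mathcal C(\hat w)-\min_{w\in Q}\mathcal C(w)\le CT\sqrt{\frac{\log S}{K}},$$

*where the expectation is over the random split only.*

**Proof** See Appendix B. ∎

**Remark 2** *The distances have relative error of order $\delta=\sqrt{\log S/K}$, which costs about $\delta V$. Since the candidates are least squares fits, expanding their average gains about $V^2/T$. The net cost is at most of order $\delta^2T$, whatever the value of $V$.*

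### 3.2 Mean squared errors

Now let $y=\mu+e$, where $\mu$ is the conditional mean given all regressors, including any outside the candidates. Assume $\mathbf E\|y\|^2<\infty$. Define $\mathrm{MSE}(\check\mu)=\mathbf E\|\check\mu-\mu\|^2$ and

$$\rho=\mathrm{MSE}(\hat\mu^F),\qquad \xi=\min_{w\in Q}\mathrm{MSE}(\hat\mu(w)),\qquad \tau=\mathbf E(\varepsilon_NT),$$

where

$$\varepsilon_N=\frac{\log S}{K}+\frac{\log^2S\,\log^2(KS)}{K^2}+h^2\log^2S\,\log^4(KS).$$

The second term of $\varepsilon_N$ is at most $C\log S/K$ under Condition 1, and so is the third under Condition 2.

**Theorem 2** *(i) For fixed or random regressors, and errors with any dependence and heteroscedasticity,*

$$\mathbf E\|\hat\mu(\hat w)-\hat\mu^F\|^2\le C(\sqrt{\tau\rho}+\tau).$$

*Hence $\mathrm{MSE}(\hat\mu(\hat w))/\rho\to1$ whenever $\tau/\rho\to0$.*

*(ii) Let the regressors be fixed, the errors i.i.d. $N(0,\sigma^2)$, and $\hat\sigma^2=\sigma^2$. Under Conditions 1 and 2,*

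$$\mathrm{MSE}(\hat\mu(\tilde w))\le\xi+C(\|\mu_c\|^2+\sigma^2)\Big(\frac{\log S}{K}+\sqrt{\frac{\log S}{N}}\Big).$$

**Proof** See Appendix B. ∎

**Remark 3** *When $\tau/\rho\to0$, part (i) transfers any theorem of the form $\rho/\xi\to1$ from full data to distributed data. In part (ii), the remainder $\sqrt{\log S/N}$ is the one obtained for full-data MMA by Bellec (2018, Proposition 7.2). It is retained for $K\ge\sqrt{N\log S}$, a range that the usual divide and conquer theory excludes.*

### 3.3 Asymptotic optimality

The lower bounds already hold for the simplest list of candidates.

**Condition 3** Model $s$ consists of the intercept and the $s$th regressor. For a fixed $A\ge1$, we have $4\le S\le n^A$ and $n\ge n_0(A)$, where $n_0(A)$ is a sufficiently large constant.

Let $\mathcal G(\rho_0)$ be the class of laws under which the observations are i.i.d. and jointly Gaussian, $\operatorname{Var}(y_i)=1$, and $\rho\ge\rho_0$.

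**Theorem 3** *Consider any sequence $(K,n,S,\rho_0)$ satisfying Conditions 1 and 3, with $0<\rho_0\le1/8$. There are rules such that*

$$\limsup\ \sup_{\mathcal G(\rho_0)}\frac{\mathrm{MSE}(\check\mu)}{\mathrm{MSE}(\hat\mu^F)}\le1$$

*if and only if $K\rho_0/\log S\to\infty$. In that case $\hat\mu(\hat w)$ is such a rule.*

**Proof** See Appendix B. ∎

**Remark 4** *The local sample size does not enter the threshold. If there are too few reports, no increase in the number of observations behind each report restores optimality.*

### 3.4 Minimaxity of the estimators

Let $\mathcal D$ be the class of data sets with $0<T\le2$ that satisfy Condition 2. Define

$$\mathcal E(\check\mu)=\|y-\check\mu\|^2-\min_{w\in Q}\|y-\hat\mu(w)\|^2.$$

**Theorem 4** *Under Conditions 1 and 3,*

$$\inf_{\check\mu}\ \sup_{\mathcal D}\ \mathbf E\,\mathcal E(\check\mu)\asymp\frac{\log S}{K},\tag{3}$$

*where the infimum is over all rules. If also $S\ge K$, then*

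$$\inf_{\check w}\ \sup_{\mathcal D}\ \mathbf E\,\mathcal E(\hat\mu(\check w))\asymp\sqrt{\frac{\log S}{K}},\tag{4}$$

*where the infimum is over all $Q$-valued weights computed from the reports. With $\hat\sigma^2=0$, the weights $\tilde w$ attain (3) and the weights $\hat w$ attain (4).*

**Proof** See Appendix B. ∎

### 3.5 Subsamples and arbitrary allocations

Suppose now that the allocation is arbitrary, and let $d$ be the number of distinct regressors in the candidates. The reports can be supplemented in either of two ways.

**(1⁰) Subsample.** The center receives the regressors, but not the responses, of a simple random sample of $m$ rows. It takes $\hat D_{st}$ to be the sample mean of $(f_{s,i}-f_{t,i})^2$.

**(2⁰) Random signs** (Achlioptas, 2003). Each subject sends $\sum_{i\in I_k}\epsilon_{gi}(1,x_i^T)$ for $g=1,\dots,G$, using these $d$ regressors and independent random signs $\epsilon_{gi}$. The center takes

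$$\hat D_{st}=\frac1{GN}\sum_{g=1}^G\Big\{\sum_{i=1}^N\epsilon_{gi}(f_{s,i}-f_{t,i})\Big\}^2.$$

**Theorem 5** *(i) Let $0<\varepsilon\le1$. Suppose that $m\ge Nh\log S/\varepsilon$ in the first scheme, or $G\ge\log S/\varepsilon$ in the second. For every data set and every allocation,*

$$\mathbf E\,\mathcal C(\tilde w)-\min_{w\in Q}\mathcal C(w)\le C(T\varepsilon+\bar\pi\sqrt\varepsilon).$$

*(ii) Consider $S\ge4$ one-regressor models, two subjects, and $0<\varepsilon\le1/600$. Suppose that the first subject sends an arbitrary $B$-bit message, possibly using shared randomness, and that the center sees all data of the second. If the center outputs a linear predictor with $\mathbf E\,\mathcal E(\check\mu)\le\varepsilon T$ for every data set and allocation, then*

$$B\ge cS\min\{S,1/\varepsilon\}.$$

**Proof** See Appendix B. ∎

**Remark 5** *For one-regressor models, the shorter of the sign scheme and the full Gram matrix uses $O(S\min\{S,\log S/\varepsilon\})$ numbers per subject. This agrees with part (ii) up to the factor $\log S$ and the number of bits per transmitted number. We do not analyze rounding.*

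## 4. Concluding Remarks

Separate summaries of the candidates suffice for model averaging once there are enough subjects, and the optimal error is of order $\log S/K$. This complements the estimators of Zhang et al. (2023), which need large subjects. Their estimators use local products between models, so Theorems 3 and 4 do not apply to them.

Our results concern in-sample loss, and we have not made a numerical study. A report contains about $p_s^2$ numbers for model $s$. Whether about $p_s$ numbers suffice under a random split is open, as is the extension to generalized linear models.

## Appendices

Appendix A contains the lemmas and Appendix B proves the theorems. For a random variable $X$, write $\|X\|_q=(\mathbf E|X|^q)^{1/q}$. We use two published inequalities.

First, for martingale differences $X_k$ and $q\ge2$, Pinelis (1994, Theorem 4.1) gives

$$\Big\|\sum_kX_k\Big\|_q\le C\sqrt q\,\Big\|\Big(\sum_k\mathbf E[X_k^2\mid\mathcal F_{k-1}]\Big)^{1/2}\Big\|_q+Cq\,\Big\|\max_k|X_k|\Big\|_q.\tag{5}$$

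Second, the expectation of a convex function of a sample sum is no larger under sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). Together they give, for a simple random sample $I$ of size $m$ from numbers $a_1,\dots,a_N$,

$$\Big\|\sum_{i\in I}a_i-m\bar a\Big\|_q\le C\Big(\frac{qm}{N}\sum_ia_i^2\Big)^{1/2}+Cq\max_i|a_i|.\tag{6}$$

## Appendix A. Lemmas and Proofs

**Lemma 1** *Suppose that $|\hat D_{st}-D_{st}|\le\delta D_{st}$ for all $s,t$. Then*

$$\|\hat\mu(\hat w)-\hat\mu^F\|^2\le\mathcal C(\hat w)-\mathcal C(w^F)\le4\delta\min\{V(\hat w),V(w^F)\}+\delta^2T,\tag{7}$$

$$\mathcal C(\tilde w)-\mathcal C(w^F)\le6\delta^2T+2\delta\bar\pi.\tag{8}$$

**Proof** Each $f_s$ is an orthogonal projection of $y_c$, so $\|f_s\|^2=\langle f_s,y_c\rangle$. Thus, for $w\in Q$,

$$V(w)=\sum_sw_s\|f_s\|^2-\|f_w\|^2=\langle f_w,y_c-f_w\rangle=T/4-\|f_w-y_c/2\|^2.\tag{9}$$

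Since $V\ge0$, it follows that $\|f_w-y_c/2\|\le\sqrt T/2$. Hence

$$V(w)\le T/4,\qquad |V(w)-V(w')|\le\sqrt T\,\|f_w-f_{w'}\|.$$

The hypothesis also gives $|\hat V-V|\le\delta V$ on $Q$.

Let $\Delta=\mathcal C(\hat w)-\mathcal C(w^F)$. The first-order condition at $w^F$ gives $\|f_{\hat w}-f_{w^F}\|^2\le\Delta$. Let $V_0$ be the minimum in (7). By the definition of $\hat w$,

$$\Delta\le\delta\{V(\hat w)+V(w^F)\}\le2\delta V_0+\delta\sqrt{T\Delta}\le2\delta V_0+\Delta/2+\delta^2T/2.$$

This proves (7).

Put $g=V(\hat w)-\pi(\hat w)/2$ and $\hat g=\hat V(\hat w)-\pi(\hat w)/2$, so that $|\hat g-g|\le\delta T/4$. By (9) and $\|f_{\hat w}\|^2\le T$,

$$\mathcal C(\tilde w)\le\mathcal C(\hat w)-2\hat tg+\hat t^2T.$$

The number $\hat t$ minimizes $-2t\hat g+t^2T$ over $[0,1/4]$. Compare it with $t=g_+/T$, which lies in this interval. Strong convexity gives

$$-2\hat tg+\hat t^2T\le-2tg+t^2T+2(\hat t-t)(\hat g-g)-T(\hat t-t)^2\le-\frac{g_+^2}{T}+\frac{\delta^2T}{16}.$$

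By (7), $\Delta\le4\delta g_++2\delta\bar\pi+\delta^2T$. Adding these bounds and using $4\delta g_+-g_+^2/T\le4\delta^2T$ proves (8). ∎

**Lemma 2** *For the estimates (2), let $\delta$ be the smallest number allowed in Lemma 1. For every data set, $\mathbf E\delta^2\le C\varepsilon_N$.*

**Proof** If $D_{st}=0$, then $\hat D_{st}=0$. Otherwise let $a=(f_s-f_t)/|f_s-f_t|$. Then $\sum_ia_i=0$ and $\sum_ia_i^2=1$. Also $a_i^2\le h$, since $a$ lies in the column space of the union of the two models. Put

$$Y_k=\sum_{i\in I_k}a_i,\qquad \zeta_k=Y_k^2-\sum_{i\in I_k}a_i^2,\qquad R_k=-\sum_{l<k}Y_l.$$

Then $\hat D_{st}/D_{st}-1=\sum_k\zeta_k$.

Let $q=4\log S$ and $L=q+\log K$. Applying (6) to the $a_i$ and to the $a_i^2$ gives

$$\|R_k^2\|_q\le C(q+q^2h),\qquad \Big\|\max_k|\zeta_k|\Big\|_q\le K^{1/L}\|\zeta_1\|_L\le C(L/K+L^2h).\tag{10}$$

Let $\mathcal F_k$ be generated by $I_1,\dots,I_k$, and take $k\le\lceil K/2\rceil$. Given $\mathcal F_{k-1}$, at least $N/2$ indices remain, and their values sum to $R_k$. Any $r$ specified remaining indices all fall in $I_k$ with a probability $\alpha_r\le(2/K)^r$. With $\sum'$ denoting sums over distinct remaining indices,

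$$\mathbf E[\zeta_k\mid\mathcal F_{k-1}]=\alpha_2{\sum}'a_ia_j,$$

$$\mathbf E[\zeta_k^2\mid\mathcal F_{k-1}]=2\alpha_2{\sum}'a_i^2a_j^2+4\alpha_3{\sum}'a_i^2a_ja_l+\alpha_4{\sum}'a_ia_ja_la_m.$$

By inclusion and exclusion, these four sums are fixed polynomials in $R_k$ and in the remaining power sums of orders two to four. The power sums lie in $[-1,1]$, and the degrees in $R_k$ are $2,0,2,4$. Therefore

$$|\mathbf E[\zeta_k\mid\mathcal F_{k-1}]|\le\frac{C(1+R_k^2)}{K^2},\qquad \mathbf E[\zeta_k^2\mid\mathcal F_{k-1}]\le\frac C{K^2}+\frac{CR_k^4}{K^4}.$$

Sum over $k\le K'$, where $K'\le\lceil K/2\rceil$. By (10), the sum of the absolute conditional means has $L_q$ norm at most $C(q+q^2h)/K$. The square root of the sum of conditional second moments has $L_q$ norm at most $CK^{-1/2}+C(q+q^2h)/K$. Now (5) and (10) yield

$$\Big\|\sum_{k\le K'}\zeta_k\Big\|_q\le C\Big(\sqrt{q/K}+qL/K+qL^2h\Big).$$

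The subjects are exchangeable, so the same bound holds for the last $\lfloor K/2\rfloor$ of them. Finally,

$$\mathbf E\delta^2\le S^{4/q}\max_{s,t}\|\hat D_{st}/D_{st}-1\|_q^2,\tag{11}$$

and $S^{4/q}=e$. ∎

The next lemma considers a change of covariance that leaves the expected summaries unchanged. It shows that a subject of any size then carries only as much information as a bounded number of observations.

**Lemma 3** *Let $H$ be a symmetric $4\times4$ matrix with operator norm at most $\gamma\le1/2$, and let $\Phi$ be a linear map with $\Phi(H)=0$. Under $P_\theta$, draw $K$ independent samples of size $n$ from $N(0,I+\theta H)$. Suppose that an event $\mathcal A$ depends only on independent randomness and on each sample's mean and $\Phi(W)$, where $W$ is its centered scatter matrix. Then, for every $n$,*

$$P_1(\mathcal A)\le CK\gamma^4+e^{CK\gamma^2}P_0(\mathcal A)^{1/2}.$$

**Proof** For $\theta\in[0,1]$, put $\Sigma=I+\theta H$ and $\tilde H=\Sigma^{-1/2}H\Sigma^{-1/2}$. The operator norm of $\tilde H$ is at most $2\gamma$.

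If $n\le40$, let $U$ be the whole sample. If $n>40$, put $m=n-1$ and let $U$ consist of the sample mean and $W-\theta mH$. Since $\Phi(H)=0$, in both cases the mean and $\Phi(W)$ are functions of $U$ that do not involve $\theta$.

Let $q_\theta$ be the density of $U$. We first show that the score $\partial_\theta\log q_\theta$ has $L_4$ norm at most $C\gamma$. One observation, or the sample mean, contributes $\frac12\operatorname{tr}\{\tilde H(gg^T-I)\}$ with $g$ standard normal. This settles the case $n\le40$.

For $n>40$, the matrix $W$ is independent of the mean and has log density

$$\tfrac{m-5}2\log\det W-\tfrac12\operatorname{tr}(\Sigma^{-1}W)-\tfrac m2\log\det\Sigma+\text{constant}.$$

Differentiate with $W-\theta mH$ held fixed, and write $\tilde W=\Sigma^{-1/2}W\Sigma^{-1/2}$. The result is

$$\tfrac12\operatorname{tr}\big[\tilde H\{\tilde W-2mI+m(m-5)\tilde W^{-1}\}\big]=\tfrac12\operatorname{tr}\Big[\tilde H\Big\{\frac{(\tilde W-mI)^2}{m}-5I\Big\}\,m\tilde W^{-1}\Big].$$

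The matrix $\tilde W$ is standard Wishart. Every moment of $(\tilde W-mI)/\sqrt m$ is bounded uniformly in $m$. The eighth moment of $m\tilde W^{-1}$ is bounded too, since this matrix is positive definite with diagonal entries distributed as $m/\chi^2_{m-3}$. Hölder's inequality gives the bound on the score.

For $r=2,4$, the function $q_\theta^{1/r}$ is continuously differentiable in $\theta$. This includes the boundary of the Wishart support, because $(m-5)/8>1$. Minkowski's inequality therefore gives

$$\int|q_1^{1/r}-q_0^{1/r}|^r\le(C\gamma)^r,\qquad r=2,4.$$

Let $B=\{q_1>16q_0\}$. The case $r=4$ gives $\int_Bq_1\le C\gamma^4$. The case $r=2$ gives

$$\int_{B^c}\frac{q_1^2}{q_0}\le1+\int_{B^c}\frac{(q_1-q_0)^2}{q_0}\le1+25\int(\sqrt{q_1}-\sqrt{q_0})^2\le1+C\gamma^2.$$

Under $P_1$, the probability that any of the $K$ copies of $U$ falls in $B$ is at most $CK\gamma^4$. On the complement, apply the Cauchy–Schwarz inequality to the product likelihood ratio. ∎

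We now define the laws used in the lower bounds. Let $y,\nu,v_j',z_j'$ be independent standard normal variables, and put $u=y+\nu$. Given $a,b,\eta>0$ and an index set $J$, let $(v_j,z_j)=(v_j',z_j')$ for $j\notin J$. For $j\in J$, let

$$v_j=-\eta\nu+\sqrt{1-\eta^2}\,v_j',\qquad z_j=\sqrt{1+2a\eta/b}\;z_j'.$$

The candidates' regressors come in pairs,

$$x_{j\pm}=u+av_j\pm\sqrt b\,z_j.$$

We repeat regressors if needed to obtain $S$ of them. Let $P_J$ be the law of an i.i.d. sample. For every $j$ and every $J$,

$$\operatorname{Var}(x_{j\pm})=2+a^2+b,\qquad \operatorname{Cov}(x_{j\pm},y)=1.\tag{12}$$

**Lemma 4** *There is an absolute constant $c_1>0$ with the following property. Let $M\ge2$, $\log^2M\le K$, $a/b\le30$ and $\eta^2=c_1\log M/K$. Then $\eta\le1/200$. If $\mathcal B$ is a set of $M$ indices outside $J$, and $\mathcal A_j$, $j\in\mathcal B$, are disjoint events determined by a rule, then*

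$$\frac1M\sum_{j\in\mathcal B}P_{J\cup\{j\}}(\mathcal A_j)\le0.8.$$

**Proof** The bound on $\eta$ holds for small $c_1$. The covariance of $(y,\nu,v_j,z_j)$ is $I$ under $P_J$. Under $P_{J\cup\{j\}}$ it is $I+H$, where $H$ has norm at most $60\eta$.

Let $\Phi$ extract the $(y,\nu)$ block, the variances of $x_{j\pm}$, and their covariances with $y$. By (12), $\Phi(H)=0$. The sample mean and $\Phi(W)$ determine a subject's report on pair $j$.

Condition on the subject's sample of $(y,\nu,v_j,z_j)$. By rotation invariance of the other Gaussian columns, the law of the remaining reports depends only on the Gram matrix of the columns $\mathbf 1,y,\nu$. This matrix is determined by the mean and $\Phi(W)$, and the conditional law is the same under both hypotheses.

Thus Lemma 3 applies. Since the events are disjoint, $M^{-1}\sum_jP_J(\mathcal A_j)^{1/2}\le M^{-1/2}$. The average in the lemma is therefore at most $Cc_1^2+M^{Cc_1-1/2}$, which is below $0.8$ for small $c_1$. ∎

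**Lemma 5** *Under Conditions 1 and 3, let the observations be i.i.d. Gaussian with $\operatorname{Var}(y_i)=1$. Then $\tau\le C\log S/K$, and the data set lies in $\mathcal D$ with probability at least $0.99$.*

**Proof** Adding a regressor cannot reduce leverage, so it suffices to consider an intercept and two regressors with nonsingular covariance. Their centered columns span a uniformly random plane in $\mathbf 1^\perp$. Each leverage is thus distributed as $1/N+(1-1/N)X$, where $X$ has the $\mathrm{Beta}(1,(N-3)/2)$ law.

Since $\mathbf P(X>t)\le e^{-t(N-3)/2}$, a union bound over $NS^2\le N^{2A+1}$ leverages gives

$$\mathbf P(h>C\log N/N)\le N^{-4}.$$

Also $NT\sim\chi^2_{N-1}$ and $h\le1$, so $\mathbf E(h^2T)\le C\log^2N/N^2$. Both claims follow from $K\le N$, $\log(KS)\le A\log N$ and $N\ge n_0(A)$. ∎

**Lemma 6** *Assume Conditions 1 and 3. For every rule there are a number $\eta^2\asymp\log S/K$, a law $P_{\{j\}}$, and an event $\Omega$ on which the data lie in $\mathcal D$, with the following properties.*

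*Let $\mu^\circ=\mathbf E(y\mid u,v,z)$ and $e^\circ=y-\mu^\circ$. Then $\operatorname{Var}(e^\circ_i)\ge1/4$. Split $e^\circ=e'+e''$ into independent centered Gaussian parts, possibly zero, that are i.i.d. over the observations and independent of $(u,v,z)$. Put $\mu'=\mu^\circ+e'$. Then*

$$\tfrac12\operatorname{Var}(e_i')\le\mathbf E\|\hat\mu^F-\mu'\|^2\le\eta^2+2\operatorname{Var}(e_i'),\tag{13}$$

*and for every event $\Omega'\supseteq\Omega$,*

$$\mathbf E\big[1_{\Omega'}\big(\|\check\mu-\mu'\|^2-\|\hat\mu^F-\mu'\|^2\big)\big]\ge\eta^2/400.\tag{14}$$

**Proof** Use $M=\min\{\lfloor S/2\rfloor,\lfloor n^{1/3}\rfloor\}$ pairs, so that $\log M\asymp\log S$. Take $\eta$ from Lemma 4, $a=\eta$ and $b=\eta/30$. Under $P_{\{j\}}$,

$$\mu^\circ=\frac{u+\eta v_j}{2-\eta^2},\qquad \operatorname{Var}(e_i^\circ)=1-\frac1{2-\eta^2}\ge\frac14.$$

Let $\Pi$ be the projection onto the $2M+2$ columns $\mathbf 1,u,v,z$. Both $\mathbf E\|\Pi e^\circ\|^2$ and $\mathbf E\|\Pi e'\|^2$ are at most $(2M+2)/N$. This is below $10^{-4}\eta^2$ when $n_0$ is large.

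*The full-data estimator.* Let $w^j$ give weight $1/2$ to each model of pair $j$. By (12), the average of their population fits is $(u+\eta v_j)/(2+\eta^2+b)$. Its mean squared distance from $\mu^\circ$ is

$$\frac{(b+2\eta^2)^2}{(2-\eta^2)(2+\eta^2+b)^2}\le\frac{\eta^2}{3000}.$$

Each sample fit has mean squared distance at most $2/N$ from its population fit. Hence $\mathbf E\|\hat\mu(w^j)-\mu^\circ\|^2\le\eta^2/1500+4/N$.

All candidates have the same rank, so $\hat\mu^F$ is the projection of $y$ onto their convex hull. Writing $\Delta=\hat\mu^F-\hat\mu(w^j)$, we obtain

$$\|\hat\mu^F-\mu^\circ\|^2\le\|\hat\mu(w^j)-\mu^\circ\|^2+2\langle e^\circ,\Delta\rangle-\|\Delta\|^2\le\|\hat\mu(w^j)-\mu^\circ\|^2+\|\Pi e^\circ\|^2.$$

Thus $\mathbf E\|\hat\mu^F-\mu^\circ\|^2\le\eta^2/1000$, which gives the upper bound in (13). The lower bound follows from $\|\hat\mu^F-\mu'\|\ge\|(I-\Pi)e'\|$.

*An arbitrary rule.* Express its predictor in terms of $1,u,v,z$, and let $\check\beta\in\mathbb R^M$ be the coefficient of $v$. Put $\eta'=\eta/(2-\eta^2)$. The events

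$$\mathcal A_j=\{|\check\beta-\eta'1_{\{j\}}|^2<\eta'^2/2\}$$

are disjoint. By Lemma 4, we can choose $j$ with $P_{\{j\}}(\mathcal A_j)\le0.8$.

Let $\Omega$ be the event that the data lie in $\mathcal D$ and the sample second moment matrix of $(1,u,v,z)$ has all eigenvalues at least $1/2$. The population eigenvalues are at least $1-\eta$, and the mean squared Frobenius error is $O(M^2/N)$. Together with Lemma 5, this gives $P_{\{j\}}(\Omega)\ge0.95$. Therefore $\Omega\setminus\mathcal A_j$ has probability at least $0.15$, and on it $\|\check\mu-\mu^\circ\|^2\ge\eta^2/16$.

Finally, $\check\mu$, $\hat\mu^F$ and $\mu^\circ$ lie in the range of $\Pi$, so

$$\|\check\mu-\mu'\|^2-\|\hat\mu^F-\mu'\|^2\ge\tfrac12\|\check\mu-\mu^\circ\|^2-\tfrac32\|\hat\mu^F-\mu^\circ\|^2-4\|\Pi e'\|^2.$$

The left side of (14) is thus at least $(0.15/32-0.0015-0.0004)\eta^2\ge\eta^2/400$. ∎

## Appendix B. Proofs of Theorems

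### Proof of Theorem 1

Condition 1 gives

$$\log S\,\log^2(KS)\le2K+2K^{1/3}\log^2K\le CK.$$

With Condition 2 and Lemma 2, this yields $\mathbf E\delta^2\le C\log S/K\le C$.

The largest leverage is at least the average leverage, so $p_s/N\le h$. Hence $\bar\pi\le4Th\le CT\sqrt{\log S/K}$. The first bound follows from (8). The second follows from (7) and $V\le T/4$. ∎

### Proof of Theorem 2

(i) Put $\Delta=f_{w^F}-\mu_c$, so that $\|\Delta\|\le\|\hat\mu^F-\mu\|$. By (9),

$$V(w^F)=\langle\mu_c+\Delta,e_c-\Delta\rangle\le\langle\mu_c,e_c\rangle+\|\Delta\|\,\|e_c-\mu_c\|.$$

The quantity $\varepsilon_N$ depends only on the regressors, and $e$ has conditional mean zero. Therefore

$$\mathbf E[\sqrt{\varepsilon_N}\,\langle\mu_c,e_c\rangle]=0,\qquad \mathbf E[\varepsilon_N\|e_c-\mu_c\|^2]=\tau.$$

The Cauchy–Schwarz inequality gives $\mathbf E[\sqrt{\varepsilon_N}\,V(w^F)]\le\sqrt{\tau\rho}$. Take expectations in (7), first over the split using Lemma 2, and then over the data. The statement about the ratio follows from the triangle inequality.

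(ii) Let $U_s=\langle e,f_s\rangle-\sigma^2p_s/N$. For every $w\ge0$,

$$\|\hat\mu(w)-\mu\|^2=\mathcal C(w)+2\sum_sw_sU_s+\Gamma,$$

where $\Gamma$ does not depend on $w$.

The variable $U_s$ is the sum of a centered normal variable with variance at most $\sigma^2\|\mu_c\|^2/N$ and a variable distributed as $\sigma^2(\chi^2_{p_s}-p_s)/N$. Thus $\mathbf EU_s=0$. Taking moments of order $4\log S\le4N$ gives

$$\mathbf E\max_s|U_s|\le C(\|\mu_c\|^2+\sigma^2)\sqrt{\log S/N}.$$

Compare $\tilde w$, whose entries sum to at most $5/4$, with a nonrandom weight vector attaining $\xi$. The result follows from (8), Lemma 2, $\bar\pi\le2\sigma^2h$ and $\mathbf ET\le\|\mu_c\|^2+\sigma^2$. ∎

### Proof of Theorem 3

Sufficiency follows from Theorem 2(i) and Lemma 5.

For necessity, apply Lemma 6 with $\operatorname{Var}(e_i')=2\rho_0$. Treat $u,v,z,e'$ as further regressors outside the candidates. Then $\mu=\mu'$, and (13) gives $\rho_0\le\rho\le\eta^2+4\rho_0$. Taking $\Omega'$ to be the whole space in (14),

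$$\frac{\mathrm{MSE}(\check\mu)}{\rho}\ge1+\frac{\eta^2}{400(\eta^2+4\rho_0)}.$$

The right side is bounded away from one along any subsequence on which $K\rho_0/\log S$ is bounded. ∎

### Proof of Theorem 4

The upper bounds follow from Theorem 1.

A randomly split i.i.d. sample has the law of $K$ independent subjects. Apply (14) with $e'=e^\circ$, so that $\mu'=y$. This gives $\mathbf E[1_\Omega\mathcal E(\check\mu)]\ge\eta^2/400$. The event $\Omega$ does not depend on the split. Hence some data set in $\mathcal D$ has expected excess at least $\eta^2/400$, which proves (3).

For (4), we may assume that $S$ exceeds an absolute constant. Otherwise $K\le S$ is bounded and (3) suffices. Let $M=\lfloor S^{1/3}\rfloor$, take $\eta$ from Lemma 4, and set

$$r=\lceil1/\eta\rceil,\qquad a=r\eta\in[1,2],\qquad b=1.$$

Use $r$ blocks of $M$ pairs. This is possible because $r\le C\sqrt S$ implies $2rM\le S$. Let $J$ contain one index from each block, chosen independently and uniformly.

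Put $\kappa=1/(3+a^2)$. For $w\in Q$, merge the weights of repeated regressors and let $\omega_j=w_{j+}+w_{j-}$. The population prediction error of the weighted population fits is

$$R_J(w)=1-2\kappa+\kappa^2\Big\{2-r\eta^2+|a\omega-\eta1_J|^2+a^2\eta^2\sum_{\substack{j,l\in J\\ j\ne l}}\omega_j\omega_l+\sum_j(w_{j+}-w_{j-})^2\operatorname{Var}(z_j)\Big\}.$$

Comparing with equal weights on the $2r$ models indexed by $J$ gives

$$R_J(w)-\min_QR_J\ge\kappa^2\big(|a\omega-\eta1_J|^2-4\eta^2\big).$$

Let $\Omega$ be the event that the data lie in $\mathcal D$ and all first and second sample moments of $(y,x_1,\dots,x_S)$ are within $C\sqrt{\log S/N}$ of their means. By Bernstein's inequality and Lemma 5, it has probability at least $0.95$.

The quantity $\|y-\hat\mu(w)\|^2$ is a convex combination of the products $\langle y-\hat\mu_s,y-\hat\mu_t\rangle$. Each product is a smooth function of a bounded number of these moments. Thus, on $\Omega$,

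$$\sup_{w\in Q}\big|\|y-\hat\mu(w)\|^2-R_J(w)\big|\le C\sqrt{\log S/N}\le C\eta/\sqrt n.$$

Fix a block $\mathcal B$ and the indices chosen in the other blocks. The events $\{|a\check\omega_{\mathcal B}-\eta1_{\{j\}}|^2<\eta^2/2\}$, $j\in\mathcal B$, are disjoint. By Lemma 4, with probability at least $0.15$ the event $\Omega$ holds and this block contributes at least $\eta^2/2$ to $|a\check\omega-\eta1_J|^2$. Summing over the blocks,

$$\mathbf E[1_\Omega\,\mathcal E(\hat\mu(\check w))]\ge\kappa^2(0.075\eta-4\eta^2)-C\eta/\sqrt n\ge c\eta.$$

Conditioning on the data as before proves (4). ∎

### Proof of Theorem 5

(i) Let $a$ and $q$ be as in Lemma 2. For the subsample, apply (6) to the $a_i^2$, using $\sum_ia_i^4\le h$. This gives

$$\|\hat D_{st}/D_{st}-1\|_q\le C\big(\sqrt{qNh/m}+qNh/m\big).$$

For random signs, the variables $(\sum_i\epsilon_{gi}a_i)^2$ are independent, have mean one, and are uniformly subexponential. Bernstein's inequality gives the bound $C(\sqrt{q/G}+q/G)$. In both cases (11) yields $\mathbf E\delta^2\le C\varepsilon$, and (8) applies.

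(ii) We use an indexing argument of the kind in Arjevani and Shamir (2015). Let $r\ge1$ be the largest integer with $r^2\le\min\{S/4,1/(600\varepsilon)\}$. Put $\lambda^2=1/(20r)$ and $M=S-2r^2\ge S/2$. Let $\theta_1,\dots,\theta_M$ be independent and uniform on $\{-1,1\}^{r^2}$.

*The data.* The first subject has $r^2$ rows, all with response zero. Its regressors are the $M$ vectors $\lambda\theta_j/r$ and the $2r^2$ signed coordinate vectors $\pm\lambda1_{\{i\}}$.

Partition these rows into $r$ blocks of size $r$. Independently of the $\theta$'s, choose an index $j$ and a block $I$ uniformly. Call regressor $j$ and the $2r$ coordinate regressors in $I$ *active*. The second subject has the following rows, with all unspecified entries zero:

- one row in which the response and all active regressors equal $1$;
- one row in which the response and regressor $j$ equal $\lambda$;
- for each inactive regressor, one row in which it equals $\sqrt{5S}$.

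Each subject also holds the negative of each of its rows, so an intercept cannot reduce any sum of squares. Below, sums of squares are unnormalized and taken over the original rows. The total sum of squares is $1+\lambda^2\le2$.

*The best weights.* Inactive regressors have zero fit, and each active regressor has fitted coefficient at least $1/(1+\lambda^2)$. Let $\alpha=1/\{2(1+\lambda^2)\}$. Some $w\in Q$ then gives coefficient $\alpha$ to regressor $j$ and, for each $i\in I$, coefficient $\alpha/r$ to the coordinate regressor with sign $-\theta_{ji}$. Its residual sum of squares is

$$(1-2\alpha)^2+\lambda^2\{(1-\alpha)^2+\alpha^2(1-1/r)\}\le\frac{\lambda^2}2+2\lambda^4-\frac{0.22\lambda^2}{r}=\lambda^2\Big(\frac12-\frac{0.12}r\Big).\tag{15}$$

*An arbitrary protocol.* Let its predictor have coefficient $\beta$ on regressor $j$, net coefficient vector $z$ on the active coordinate regressors, and coefficient vector $\gamma$ on the inactive regressors. The vector $z$ is supported on $I$.

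The inactive regressors change the first subject's fitted vector by at most $\lambda\sqrt S|\gamma|$ in norm, and they cost $5S|\gamma|^2$ on their own rows. Minimizing over $|\gamma|$ shows that the residual sum of squares is at least

$$\lambda^2\Big(1-\frac{0.01}{r}\Big)\big\{(1-\beta)^2+|\beta\theta_j/r+z|^2\big\}.$$

Let $\bar\theta$ be the conditional mean of $\theta$ given the message and the shared randomness. Put $\chi=r^{-2}\sum_{i\in I}\bar\theta_{ji}^2$. Given everything known to the center, the expression in braces has mean at least

$$(1-\beta)^2+\beta^2(1-\chi)\ge(1-\chi)/2.$$

The signs are independent, so their mutual informations with the message sum to at most $B\log2$. Pinsker's inequality gives $\sum_{j,i}\mathbf E\bar\theta_{ji}^2\le2B\log2$, and hence

$$\mathbf E\chi\le\frac{2B\log2}{Mr^3}.$$

Suppose that $B\le Mr^2/20$. Then $\mathbf E\chi\le0.07/r$, so the expected residual sum of squares is at least $\lambda^2(1/2-0.04/r)$. By (15), the expected excess divided by the total sum of squares is at least $1/(500r^2)>\varepsilon$. This contradicts the assumed guarantee. Therefore $B>Sr^2/40\ge cS\min\{S,1/\varepsilon\}$. ∎
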